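# How Many Sources Does a Counterfactual Annotation Plan Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual annotations can reduce the error of off-policy evaluation (OPE), and mixing sources at one context-action pair can reduce it further because their biases cancel. We ask how much mixing a good plan needs. In the budgeted allocation problem of Xiang, Eshragh, Li, and Wang, the answer is set by one number Γ, the disagreement among sources relative to the noise. Coming within a factor $1+\tau$ of the optimal mean squared error (MSE) takes $L\pm O(\log(2+L))$ sources per pair in the worst case, where $L=\log_2(1+\Gamma/\sqrt\tau)+\log_2(1+1/\tau)$. This count does not depend on the number of available sources, the budget, the sample size, or the policies. Its second term disappears if the budget may be exceeded by the price of upgrading one annotation. The same ratio governs computation. We find a plan within $1+\tau$ of the global optimum in time polynomial in the input size, Γ, and $1/\tau$. For unrestricted Γ, every constant approximation factor is NP-hard.

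## 1 Introduction

Logged bandit data contain the reward of the chosen action only. An evaluator can supplement them by paying experts or language models to predict the rewards of other actions [1, 2]. These sources differ in price, bias, and variance, so the evaluator must decide what to buy.

Xiang et al. [3] cast this decision as an integer program whose objective is the MSE of a doubly robust estimator. The reward model averages all observations of a context-action pair, so several inaccurate sources can combine into an accurate one. This raises a question that their work does not address: when many sources are available, how many must be combined at a single pair?

Two standard arguments give very different answers. If counts could be fractional, linear programming would reduce every pair to three sources. With integer counts, canceling bias is a subset-sum problem, and an exact optimum may use every source. We determine the answer at every accuracy and make three contributions:

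**(I) A sharp source count.** For bias-to-noise ratio $\Gamma\ge1$ and tolerance $\tau\le1$, the worst-case number of sources per pair is $\log_2(\Gamma/\tau^{3/2})$, up to a lower-order term. One upgrade beyond the budget lowers it to $\log_2(\Gamma/\tau^{1/2})$.

**(II) Guarantees for two and three sources.** Three is the smallest number of sources per pair that gives an approximation factor depending only on Γ. With one upgrade, a factor $1+\Gamma^2/2$ is attained using three sources at one pair and two elsewhere.

**(III) Global optimization.** We give an approximation scheme for the full coupled problem and show that its dependence on Γ cannot be removed unless P = NP. The existing majorization-minimization (MM) algorithm has no bounded ratio on the allocation objective, even with one source.

## 2 Related Work

Tang and Wiens [1] introduced counterfactual annotations for OPE, and Mandyam et al. [2] placed imperfect annotations in the reward model of a doubly robust estimator [4]. The closest work is [3], which formulates the allocation problem, points out bias cancellation, and proves that MM descends monotonically. Its bound on the optimality gap contains a majorization term that need not vanish. We keep that model and bound the ratio to the global optimum.

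Other budgeted designs combine several predictors [5] or sample from populations with different compositions [6]. When judges differ only in cost and variance, one judge per query is optimal in the fractional problem [7]. Our setting differs because bias must be canceled through integer counts.

Our main tool comes from sparse integer programming. Eisenbrand and Shmonin [8] shrink the support of a solution by exchanging two sets of columns with equal sums. Their bounds depend on the bit length of the data. Kuhlmann, Oertel, and Weismantel [9] allow error and show by repeated pigeonhole steps that it decays exponentially in the support size. For pointed cones they assume that the cone is simplicial, and they note that it is unclear how to remove this assumption. We use the exchange idea of these papers with a maximum-volume basis of the columns *weighted by the current counts*. This choice needs no assumption on the cone and lets us control cost and variance as well.

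Our algorithm combines Katoh's parametric treatment of minimum-variance problems [10] with standard trimming of dynamic programs [11].

## 3 Problem Formulation

We use the model of [3]. The context set $\mathcal S$ and action set $\mathcal A$ are finite, and contexts have law $d_0$. The behavior policy $\pi_b$ covers the target policy $\pi_e$. For a pair $x=(s,a)$, set
$$\rho_x=\frac{\pi_e(a|s)}{\pi_b(a|s)},\qquad \alpha_x=d_0(s)\,\pi_b(a|s)\bigl(1-\pi_b(a|s)\bigr)\rho_x^2,$$
with $0/0=0$. Pair $x$ has $f_x$ factual rewards of variance $\sigma_x^2$. Write $M_s=\sum_af_{s,a}$ and $M=\sum_sM_s\ge1$.

There are $K$ sources with positive prices $\mathbf c\in\mathbb R^K$. At pair $x$ they have biases $\boldsymbol\varepsilon_x\in\mathbb R^K$ and variances $\mathbf v_x\in\mathbb R^K_{\ge0}$. A *plan* $\mathbf n$ assigns counts $\mathbf n_x\in\mathbb Z^K_{\ge0}$ to each pair, with totals $m_x=\mathbf 1^\top\mathbf n_x$. It is *feasible* if
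$$C(\mathbf n):=\sum_x\mathbf c^\top\mathbf n_x\le\kappa,\qquad \sum_am_{s,a}\le M_s,\qquad m_{s,a}\le M_s-f_{s,a}.$$
We call the last two constraints the *capacities*.

Let $N_x=f_x+m_x$ and $V_x=f_x\sigma_x^2+\mathbf v_x^\top\mathbf n_x$. The reward model has bias $B_x=\boldsymbol\varepsilon_x^\top\mathbf n_x/N_x$ and variance $W_x=V_x/N_x^2$. If $N_x=0$, then $B_x$ is a fixed default bias and $W_x=0$. By [3, Theorem 1], the estimator computed from $N$ independent evaluation samples has MSE $C_0+J(\mathbf n)/N$, where
$$J(\mathbf n)=\sum_sd_0(s)\operatorname{Var}_{a\sim\pi_b(\cdot|s)}\bigl[\rho_{s,a}B_{s,a}\bigr]+\sum_x\alpha_xW_x.\tag{1}$$
The constant $C_0\ge0$ does not depend on the plan. It vanishes when there is one context and factual rewards are deterministic. Let $J^\star$ be the minimum of $J$ over feasible plans. Any approximation factor for $J$ also holds for the MSE.

## 4 Source Mixing: A Sharp Count and Small Mixtures

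We first define the quantities involved (§4.1). We then give the worst-case count (§4.2) and explicit guarantees for two or three sources (§4.3). Logarithms are in base 2.

### 4.1 Width and the Bias-to-Noise Ratio

The *width* of a plan is the largest number of distinct sources it uses at one pair. Define the disagreement and the noise floor at $x$ by
$$D_x=\max_k\varepsilon_{x,k}-\min_k\varepsilon_{x,k},\qquad \nu_x=\Bigl(f_x\sigma_x^2+\min_kv_{x,k}\Bigr)^{1/2}.$$
The *bias-to-noise ratio* of an instance is $\max_xD_x/\nu_x$. A bias shared by all sources does not affect it.

Let $r(\Gamma,\tau)$ be the least $r$ such that every instance of ratio at most Γ has a feasible plan of width at most $r$ with $J\le(1+\tau)J^\star$.

Moving one annotation from the cheapest source to the most expensive costs $\bar c=\max_kc_k-\min_kc_k$. A plan is *feasible with one upgrade* if it meets the capacities and costs at most $\kappa+\bar c$. Define $r^+(\Gamma,\tau)$ like $r(\Gamma,\tau)$, but allow such plans. The benchmark $J^\star$ still refers to budget κ.

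### 4.2 The Worst-Case Number of Sources

It is not evident that these numbers are finite, since the instances have arbitrarily many sources with arbitrary real prices and variances. The next result determines both, including the leading constant.

**Theorem 1 (Source count).** *For $\Gamma\ge0$ and $\tau>0$, let*
$$L_1=\log\bigl(1+\Gamma/\sqrt\tau\bigr),\qquad L_2=\log(1+1/\tau),\qquad L=L_1+L_2.$$
*There is an absolute constant $C_1$ such that*
$$|r(\Gamma,\tau)-L|\le4\log(2+L)+C_1,\qquad |r^+(\Gamma,\tau)-L_1|\le4\log(2+L_1)+C_1.$$
*The same bounds hold when approximation is measured in MSE.*

To leading order, each doubling of Γ requires one more source. The two terms have different origins. Bias enters the objective quadratically, so it must be matched to precision $\sqrt\tau$, which takes $L_1$ sources. Under a strict budget, the plan must also trade cost against error to precision τ, which takes $L_2$ more. A single upgrade, shared by all pairs, removes this second requirement. The upper and lower bounds are proved in Appendices B and C.

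### 4.3 Two and Three Sources

When disagreement is small relative to noise, explicit constants are more useful than asymptotics.

**Theorem 2 (Small mixtures).** *Let $\Gamma>0$, and consider instances of ratio at most Γ.*

**(I)** *Some feasible plan of width at most three has $J\le2(1+\Gamma+\Gamma^2)J^\star$.*

**(II)** *Some plan that is feasible with one upgrade has $J\le(1+\Gamma^2/2)J^\star$, and uses at most three sources at one pair and at most two at every other pair.*

**(III)** *There are instances on which every plan of width at most two has arbitrarily large $J/J^\star$, even with one upgrade.*

For example, suppose that every pair has a factual reward of variance at least 30 and that the sources disagree by at most 1. Part (II) then loses less than 1.7%, however many sources are available. Part (III) shows that its exceptional pair is needed. See Appendix D for the proof.

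## 5 Globally Near-Optimal Allocation

We now turn to finding good plans. The MM algorithm of [3] linearizes the term that couples actions and accepts updates that improve the resulting surrogate. It starts from the empty plan or from a greedy plan built by single improving purchases.

**Proposition 1 (MM has no bounded ratio).** *For every integer $R\ge1$, there is an instance with one context, two actions, and one source on which MM returns a plan with $J>(R/2)J^\star$. This holds for either initialization, even if each surrogate is minimized exactly.*

The coupling can nevertheless be handled globally, because it acts through one scalar per context. Assume rational input, and let $I$ be its encoding length plus the number $M$ of logged records.

**Theorem 3 (Approximation scheme).** *For an instance of ratio Γ and $\tau\in(0,1]$, a feasible plan with $J\le(1+\tau)J^\star$ can be computed in time polynomial in $I$, $1/\tau$, and $\min\{1+\Gamma,(M+1)^K\}$. In time polynomial in $I$, $1/\tau$, and Γ, one can also ensure width at most $L+O(\log(2+L))$.*

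The problem therefore has a fully polynomial approximation scheme whenever $K$ is fixed or Γ is polynomially bounded. Without either restriction, no such scheme is likely to exist.

**Theorem 4 (Hardness of mixing).** *Fix an integer $\lambda\ge2$. Approximating $J^\star$, or the optimal MSE, within a factor λ is NP-hard, even with equal prices and only one pair that can be annotated. A λ-approximation running in time $(2+\Gamma)^{o(1)}\operatorname{poly}(I)$ would solve Exact Cover by 3-Sets on $3n$ elements in time $2^{o(n)}$.*

The obstacle to approximation is thus bias cancellation within a pair. The three results of this section are proved in Appendix E.

## 6 Conclusion

One ratio controls both the structure and the complexity of multi-source annotation. Near-optimal plans need about $\log(1+\Gamma/\sqrt\tau)+\log(1+1/\tau)$ sources per pair in the worst case, and such plans can be found in time polynomial in the input size, Γ, and $1/\tau$.

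**Limitations and future work.** Our results concern the equal-weight reward model of [3] with given source profiles. The constant $C_1$ and the degree of the running time are not optimized, and we report no experiments. The second-order term in Theorem 1 remains open.

## References

[1] S. Tang and J. Wiens. Counterfactual-augmented importance sampling for semi-offline policy evaluation. *NeurIPS*, 2023.

[2] A. Mandyam et al. CANDOR: Counterfactual annotated doubly robust off-policy evaluation. Preprint, 2024.

[3] B. Xiang, A. Eshragh, Y. Li, and K. Wang. Budgeted multi-source counterfactual annotation for off-policy evaluation. arXiv:2610.10974, 2026.

[4] M. Dudík, J. Langford, and L. Li. Doubly robust policy evaluation and learning. *ICML*, 2011.

[5] C. Cowen-Breen et al. Multiple-prediction-powered inference. arXiv:2603.27414, 2026.

[6] M. O. Harding, V. Singh, and K. Kandasamy. Learning from biased and costly data sources: Minimax-optimal data collection under a budget. arXiv:2602.17894, 2026.

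[7] J. Lee, S. Kim, Y. Jedra, A. Proutière, and S.-Y. Yun. Instance-optimal estimation with multiple LLM judges on a budget. arXiv:2605.23362, 2026.

[8] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34(5):564–568, 2006.

[9] S. Kuhlmann, T. Oertel, and R. Weismantel. Sparse approximation in lattices and semigroups. arXiv:2410.23990, 2024.

[10] N. Katoh. An ε-approximation scheme for minimum variance combinatorial problems. IIASA Working Paper WP-87-117, 1987.

[11] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

[12] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

## A Changing Sources at Fixed Totals

This appendix bounds the effect of changing sources by a sum of one-pair terms.

Write the first term of (1) as $B^\top QB$. For a probability vector π,
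$$\operatorname{Var}_\pi(X)=\sum_{a<a'}\pi_a\pi_{a'}(X_a-X_{a'})^2\le2\sum_a\pi_a(1-\pi_a)X_a^2.\tag{2}$$
Hence $0\preceq Q\preceq2\operatorname{diag}(\alpha)$. In particular, pairs with $\alpha_x=0$ do not affect $J$, and their annotations can be deleted.

Fix a feasible plan $\mathbf n$ with no annotations at such pairs. Sums over $x$ below run over pairs with $m_x\ge1$. Define
$$\omega_x=\frac{\alpha_x}{N_x^2},\qquad h_x=\frac{N_x(QB)_x}{\alpha_x},\qquad \boldsymbol\ell_x=2h_x\boldsymbol\varepsilon_x+\mathbf v_x,$$
$$\Psi_x(\mathbf y_x)=\omega_x\Bigl[\boldsymbol\ell_x^\top(\mathbf y_x-\mathbf n_x)+2\bigl(\boldsymbol\varepsilon_x^\top(\mathbf y_x-\mathbf n_x)\bigr)^2\Bigr].$$
Here $B$, $N_x$, and $V_x$ are evaluated at $\mathbf n$.

**Lemma 1 (Separable bound).** *Every plan $\mathbf y$ with the same totals as $\mathbf n$ meets the capacities and satisfies $J(\mathbf y)\le J(\mathbf n)+\sum_x\Psi_x(\mathbf y_x)$. Moreover, $\nu_x^2\le V_x$, and*
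$$\sum_x\omega_xV_x\le J(\mathbf n),\qquad \sum_x\omega_x(V_x+h_x^2)\le2J(\mathbf n).\tag{3}$$

*Proof.* The capacities depend only on totals. Put $\mathbf z_x=\mathbf y_x-\mathbf n_x$ and $U_x=\boldsymbol\varepsilon_x^\top\mathbf z_x/N_x$, with $U_x=0$ at unannotated pairs. Then
$$J(\mathbf y)-J(\mathbf n)=2U^\top QB+U^\top QU+\sum_x\omega_x\mathbf v_x^\top\mathbf z_x.$$
The bound on $J(\mathbf y)$ follows from $Q\preceq2\operatorname{diag}(\alpha)$. We have $\nu_x^2\le V_x$ because $m_x\ge1$, and the first inequality in (3) is immediate from (1).

For the second, set $u_x=(QB)_x/\alpha_x$ at annotated pairs and $u_x=0$ elsewhere. Let $H=\sum_x\omega_xh_x^2=\sum_x\alpha_xu_x^2=u^\top QB$. Cauchy–Schwarz gives
$$H^2\le(u^\top Qu)(B^\top QB)\le2H\,B^\top QB.$$
Thus $H\le2B^\top QB$, which proves (3). ∎

**Lemma 2 (Selection with one upgrade).** *For each annotated pair, let $\mathbf Y_x$ be a random count vector with total $m_x$ whose outcomes differ in cost by at most $\bar c$. Suppose $\sum_x\mathbb E[\mathbf c^\top\mathbf Y_x]\le\kappa$. Then some choice $\mathbf y$ of one outcome per pair satisfies*
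$$C(\mathbf y)\le\kappa+\bar c,\qquad J(\mathbf y)\le J(\mathbf n)+\sum_x\mathbb E\Psi_x(\mathbf Y_x).$$

*Proof.* Minimize $\sum_x\mathbb E\Psi_x$ over all distributions on the same outcomes, subject to expected total cost at most κ. This linear program has one equality per pair and one further inequality. At an optimal vertex, all pairs but at most one are deterministic. At the remaining pair, choose the outcome with the smallest $\Psi_x$. This does not raise the objective and raises the cost by at most $\bar c$. Now apply Lemma 1. ∎

## B Upper Bounds in Theorem 1

### B.1 An Exchange Lemma

We construct exponentially many integer vectors whose images lie in a bounded region and whose differences each remove a source.

**Lemma 3 (Exchange family).** *Let $A$ have columns $\mathbf a_1,\dots,\mathbf a_R\in\mathbb R^d$, and let $\mathbf n\in\mathbb Z_{>0}^R$. There are a set $\mathcal I$ of at most $d$ indices and a family $\mathcal Y\subset\mathbb Z^R$ with $|\mathcal Y|\ge2^{R-d}/(R+1)^{d+1}$ such that:*

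*(a) each $\mathbf y\in\mathcal Y$ has $A\mathbf y=\sum_{i\in\mathcal I}\xi_i\mathbf a_i$ with $0\le\xi_i<1$;*

*(b) if $\mathbf z$ is the difference of two distinct members, then $\mathbf n+\mathbf z$ and $\mathbf n-\mathbf z$ are nonnegative and each has a zero coordinate.*

*Proof.* Let $d'$ be the rank of $A$. Choose a set $\mathcal I$ of $d'$ indices so that the vectors $n_i\mathbf a_i$, $i\in\mathcal I$, span a parallelepiped of maximum volume. By Cramer's rule,
$$n_k\mathbf a_k=\sum_{i\in\mathcal I}\lambda_{ki}\,n_i\mathbf a_i,\qquad|\lambda_{ki}|\le1.$$
For each set $E$ of $\lfloor(R-d')/2\rfloor$ indices outside $\mathcal I$, put $\lambda_i(E)=\sum_{k\in E}\lambda_{ki}$. Define
$$y^E_k=n_k\quad(k\in E),\qquad y^E_i=-\lfloor n_i\lambda_i(E)\rfloor\quad(i\in\mathcal I),$$
with all other coordinates zero. Then (a) holds, with $\xi_i$ the fractional part of $n_i\lambda_i(E)$.

There are at least $2^{R-d}/(R+1)$ sets $E$. Classify them by $(\lfloor\lambda_i(E)\rfloor)_{i\in\mathcal I}$. Since $|\lambda_i(E)|\le|E|\le R/2$, there are at most $(R+1)^d$ classes. Let $\mathcal Y$ consist of the vectors from a largest class.

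Within a class, $y^E_i$ ranges over at most $n_i$ consecutive integers for each $i\in\mathcal I$. Hence $\mathbf z=\mathbf y^E-\mathbf y^{E'}$ satisfies $|z_k|\le n_k$ for every $k$. Finally, $\mathbf n+\mathbf z$ vanishes on $E'\setminus E$, and $\mathbf n-\mathbf z$ vanishes on $E\setminus E'$. Both sets are nonempty, because $E\ne E'$ have equal size. ∎

### B.2 Strict Budget

Set $r=\lceil L+4\log(2+L)+C_2\rceil$. For a sufficiently large absolute constant $C_2$,
$$\frac{2^{R-3}}{(R+1)^4}>800\,j^6\,2^L\qquad\text{whenever }R=r+j,\ j\ge1.\tag{4}$$
Indeed, $R+1\le2j(r+1)$ and $r+1\le(5+C_2)(2+L)$, while $2^j/j^{10}$ is bounded away from zero.

We reduce any feasible plan $\mathbf n$ to width $r$, one pair at a time. Fix an annotated pair and drop its index. Let $\theta=\sqrt{\tau/6}$ and $S=\sqrt{V+h^2}\ge\nu$. We will find $\mathbf y$ with at most $r$ sources, the same total, and no greater cost, such that
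$$|\boldsymbol\varepsilon^\top(\mathbf y-\mathbf n)|\le\theta S,\qquad|\boldsymbol\ell^\top(\mathbf y-\mathbf n)|\le\theta^2S^2.\tag{5}$$
This gives $\Psi(\mathbf y)\le3\theta^2\omega S^2$. Summing over pairs and using Lemma 1, the objective rises by at most $6\theta^2J(\mathbf n)=\tau J(\mathbf n)$. Starting from an optimal plan then proves $r(\Gamma,\tau)\le r$.

*Normalization.* If $S=0$, all biases at the pair are equal and all used sources have variance zero. Move every annotation to the cheapest used source. Otherwise choose units in which $S=1$, so that $|h|\le1$ and $\mathbf v^\top\mathbf n\le1$. Subtracting a constant from all $\varepsilon_k$, with $h$ held fixed, does not affect (5) when the total is preserved. We may therefore assume $\varepsilon_k\in[0,\Gamma]$.

*The iteration.* Let $\theta_j=\theta/(j(j+1))$. When the current vector $\bar{\mathbf n}$ uses $R=r+j$ sources, we will find an integer vector $\mathbf z$ such that both $\bar{\mathbf n}\pm\mathbf z$ are nonnegative, both use fewer sources, and
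$$\mathbf 1^\top\mathbf z=0,\qquad|\boldsymbol\varepsilon^\top\mathbf z|\le\theta_j,\qquad|\boldsymbol\ell^\top\mathbf z|\le\theta_j^2.\tag{6}$$
We then choose a sign that does not increase the cost. Each $j$ occurs at most once and $\sum_j\theta_j=\theta$, so (5) holds throughout. Since $\mathbf v=\boldsymbol\ell-2h\boldsymbol\varepsilon$, it also follows that $\mathbf v^\top\bar{\mathbf n}\le(1+\theta)^2$ throughout.

*One exchange.* Apply Lemma 3 to the support of $\bar{\mathbf n}$ with $\mathbf a_k=(1,\varepsilon_k)$. By (a), each $\mathbf y\in\mathcal Y$ has $\mathbf 1^\top\mathbf y\in\{0,1\}$ and $\boldsymbol\varepsilon^\top\mathbf y\in[0,2\Gamma]$. Group the members by $\mathbf 1^\top\mathbf y$ and $\lfloor\boldsymbol\varepsilon^\top\mathbf y/\theta_j\rfloor$. There are at most $2(1+2\Gamma/\theta_j)$ groups.

By (b), a difference $\mathbf z$ within a group satisfies $|z_k|\le\bar n_k$. Therefore
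$$|\boldsymbol\ell^\top\mathbf z|\le2\theta_j+\mathbf v^\top\bar{\mathbf n}\le2\theta_j+(1+\theta)^2.$$
Split each group into cells by cutting its range of $\boldsymbol\ell^\top\mathbf y$ into intervals of length $\theta_j^2$. The total number of cells is at most
$$2\Bigl(1+\frac{2\Gamma}{\theta_j}\Bigr)\Bigl(\frac{1+\theta+\theta_j}{\theta_j}\Bigr)^2\le16j^6\Bigl(1+\frac{2\Gamma}\theta\Bigr)\Bigl(2+\frac1\theta\Bigr)^2\le800\,j^6\,2^L.$$
The last step uses $1+2\Gamma/\theta\le5\cdot2^{L_1}$ and $(2+1/\theta)^2\le10\cdot2^{L_2}$. By (4), two members share a cell, and their difference satisfies (6). ∎

### B.3 One Upgrade

Let $\mathbf n$ be optimal. Define $r$ as above with $L_1$ in place of $L$, and put $\theta=\sqrt{\tau/2}$ and $\theta_j=\theta/(j(j+1))$. At a pair that currently uses $r+j$ sources, apply Lemma 3 with
$$\mathbf a_k=\bigl(1,\ \varepsilon_k-\min_i\varepsilon_i,\ c_k-\min_ic_i\bigr).$$
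The images $A\mathbf y$ lie in $\{0,1,2\}\times[0,3D]\times[0,3\bar c]$. Cut the second coordinate into intervals of length $\theta_j\nu$ and the third into intervals of length $\bar c/(2j(j+1))$. A coordinate that is identically zero is left uncut. The number of cells is at most
$$3(1+3\Gamma/\theta_j)\bigl(1+6j(j+1)\bigr)\le390\,j^4\,2^{L_1}.$$
By (4) with $L_1$ in place of $L$, two members share a cell. Add or subtract their difference according to a fresh fair coin, and repeat until at most $r$ sources remain.

The process stops within $K$ steps. Its result $\mathbf Y_x$ has total $m_x$ and mean $\mathbf n_x$, and always satisfies
$$|\boldsymbol\varepsilon_x^\top(\mathbf Y_x-\mathbf n_x)|\le\theta\nu_x,\qquad|\mathbf c^\top(\mathbf Y_x-\mathbf n_x)|\le\bar c/2.$$
The linear part of $\Psi_x$ has mean zero, so $\sum_x\mathbb E\Psi_x\le2\theta^2\sum_x\omega_x\nu_x^2\le\tau J^\star$. Lemma 2 gives $r^+(\Gamma,\tau)\le r$. ∎

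## C Lower Bounds in Theorem 1

### C.1 One-Pair Instances

Take one context and two actions, with $\pi_b=(\frac12,\frac12)$, $\pi_e=(1,0)$, factual counts $(0,R)$, and deterministic rewards. Only the first action can be annotated, at most $R$ times. Give every source zero bias at the second action. Then $C_0=0$, so ratios of $J$ equal ratios of MSE, and
$$J(\mathbf n)=\frac{(\boldsymbol\varepsilon^\top\mathbf n)^2+\mathbf v^\top\mathbf n}{m^2},\qquad1\le m\le R.\tag{7}$$
The empty plan has objective equal to the squared default bias, which we are free to choose.

We use a standard fact about binary expansions, which follows by merging equal terms.

**(P)** Writing $2^p-1$ as a sum of numbers from $\{1,2,4,\dots\}$ takes at least $p$ terms. With exactly $p$ terms, they are $1,2,\dots,2^{p-1}$.

**Lemma 4 (Encoding a sum in the biases).** *Let $R\ge2$ and $\gamma>0$. Let $T$ and the weights $w_k$ be nonnegative integers, and include a special source $0$ with $w_0=0$. Set*
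$$\varepsilon_k=\gamma\bigl(R^2w_k+R\,\mathbb 1\{k=0\}-RT-1\bigr).$$
*Then $D\le\gamma R^2\max\{1,\max_kw_k\}$ and $\boldsymbol\varepsilon^\top\mathbf n\in\gamma\mathbb Z$. For $1\le m\le R$, we have $\boldsymbol\varepsilon^\top\mathbf n=0$ if and only if $m=R$, $n_0=1$, and $\mathbf w^\top\mathbf n=T$.*

*Proof.* The bound on $D$ is immediate, and
$$\boldsymbol\varepsilon^\top\mathbf n/\gamma=R(R\,\mathbf w^\top\mathbf n+n_0)-m(RT+1).$$
If this vanishes, reduction modulo $R$ gives $m=R$. Then $R\,\mathbf w^\top\mathbf n+n_0=RT+1$, and a second reduction gives $n_0=1$ and $\mathbf w^\top\mathbf n=T$. The converse follows by substitution. ∎

### C.2 An Instance That Needs Every Source

Put $\Lambda=\log(2+L)$ and
$$p=\max\{0,\lfloor L_1-3\Lambda\rfloor\},\qquad q=\max\{0,\lfloor L_2-\Lambda-1\rfloor\}.$$
We show that $r(\Gamma,\tau)\ge p+q$, which is at least $L-4\Lambda-3$. We may assume $p+q\ge1$.

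*Construction.* Create $p$ sources with labels $(w_k,u_k)=(2^i,0)$ for $0\le i<p$, and $q$ sources with labels $(0,2^i)$ for $0\le i<q$.

- If $p\ge1$, add source $0$ with labels $(0,0)$ and set $R=p+q+1$. Take the biases from Lemma 4 with $T=2^p-1$ and $\gamma^2=\tau(R+1)$.
- If $p=0$, set $R=q$ and make all biases zero.

In both cases there are $R$ sources and $R+1\le L+2$. Set
$$v_k=1+2^{-q}u_k,\qquad c_k=2^q-u_k,\qquad\kappa=R\,2^q-(2^q-1).$$
Choose the default bias so large that the empty plan is not within a factor $1+\tau$ of optimal.

If $p\ge1$, then $L_1\ge1$ and $\nu=1$, so
$$D\le\gamma R^22^{p-1}\le\sqrt\tau\,(L+2)^{-1/2}\,2^{L_1-1}\le\Gamma.$$
If $p=0$, then $D=0$. The instance thus has ratio at most Γ. If $q\ge1$, then $L_2\ge1$ and $2^{L_2-1}\le1/\tau$, so
$$2^{-q}\ge\tau(R+1).\tag{8}$$

*The only near-optimal plan.* Using every source once is feasible and has zero bias. It gives $R^2J=V^\circ:=R+1-2^{-q}$. We claim that every other nonempty feasible plan has
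$$R^2J\ge V^\circ+\tau(R+1)>(1+\tau)V^\circ.$$

Consider first the variance $W=\mathbf v^\top\mathbf n/m^2$. If $m<R$, then $R^2W\ge R^2/(R-1)>R+1$. If $m=R$, the budget forces $\mathbf u^\top\mathbf n\ge2^q-1$, and $R^2W=R+2^{-q}\mathbf u^\top\mathbf n$. Hence $R^2W\ge V^\circ$ always, and the excess is at least $2^{-q}$ unless
$$m=R\quad\text{and}\quad\mathbf u^\top\mathbf n=2^q-1.\tag{9}$$
There are three cases.

1. The bias is nonzero. Then $R^2J\ge V^\circ+\gamma^2$, as claimed.
2. The bias is zero and (9) holds. Then (P), together with Lemma 4 when $p\ge1$, forces every source to be used exactly once.
3. The bias is zero and (9) fails. By Lemma 4 this is impossible when $q=0$. For $q\ge1$, the claim follows from (8).

Every plan within a factor $1+\tau$ of optimal therefore has width $R\ge p+q$.

For $r^+$, repeat the construction with $L_1$ in place of $L$ and with $q=0$. All prices are then equal, so $\bar c=0$ and the upgrade adds no plans. This gives $r^+(\Gamma,\tau)\ge L_1-3\log(2+L_1)-1$. ∎

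## D Proof of Theorem 2

### D.1 Parts (I) and (II)

Let $\mathbf n$ be optimal. We need to round a nonnegative vector $\bar{\mathbf y}$ with an integer total and at most three nonzero entries. Its fractional parts $\phi_k$ sum to 0, 1, or 2.

- If the sum is 0, keep the vector.
- If it is 1, round down and add a unit to one entry, choosing $k$ with probability $\phi_k$.
- If it is 2, round the three entries up and remove a unit from one of them, choosing $k$ with probability $1-\phi_k$.

The result has mean $\bar{\mathbf y}$ and the same total, and it uses no new source. Any two outcomes differ by moving one annotation.

*Part (I).* At each pair, minimize $\mathbf v_x^\top\mathbf y$ over real $\mathbf y\ge0$ that use only sources used by $\mathbf n_x$ and have the same total, bias sum, and cost. An optimal vertex has at most three nonzero entries. Let $\mathbf y_x$ be the cheapest outcome of its rounding. It costs no more than $\mathbf n_x$, and
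$$|\boldsymbol\varepsilon_x^\top(\mathbf y_x-\mathbf n_x)|\le D_x\le\Gamma\sqrt{V_x},\qquad\mathbf v_x^\top(\mathbf y_x-\mathbf n_x)\le\max_{k:\,n_{x,k}>0}v_{x,k}\le V_x.$$
Hence $\Psi_x(\mathbf y_x)\le\omega_x[\Gamma(V_x+h_x^2)+(1+2\Gamma^2)V_x]$. Lemma 1 gives $J(\mathbf y)\le(2+2\Gamma+2\Gamma^2)J^\star$.

*Part (II).* Minimize $\sum_x\omega_x\mathbf v_x^\top\mathbf y_x$ over real $\mathbf y\ge0$ with $C(\mathbf y)\le\kappa$, keeping the total and bias sum of $\mathbf n$ at every pair. Let $\bar{\mathbf y}$ be an optimal vertex, with $k_x$ nonzero entries at pair $x$.

We have $\sum_x\max\{k_x-2,0\}\le1$. Otherwise the perturbations on its support that preserve all totals and bias sums would form a space of dimension at least two. A nonzero one would also preserve the cost, which is impossible at a vertex.

Round each $\bar{\mathbf y}_x$ to a random vector $\mathbf Y_x$. Its bias sum has mean $\boldsymbol\varepsilon_x^\top\mathbf n_x$ and lies in an interval of length $D_x$, so its variance is at most $D_x^2/4$. Therefore
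$$\sum_x\mathbb E\Psi_x(\mathbf Y_x)\le\sum_x\omega_x\mathbf v_x^\top(\bar{\mathbf y}_x-\mathbf n_x)+\frac12\sum_x\omega_xD_x^2\le\frac{\Gamma^2}2J^\star.$$
Lemma 2 completes the proof. ∎

### D.2 Part (III)

Take one context, two actions, $\pi_b=\pi_e=(\frac12,\frac12)$, and factual counts $(1,R)$. The capacities are $m_1\le R$ and $m_2\le1$, and
$$4J=(B_1-B_2)^2+W_1+W_2.\tag{10}$$
For an integer $G\ge2$, let $R=2G^2$, and let the factual variances be $(1,0)$. At the first action, three sources have (bias, variance, price) equal to
$$(b,0,1),\qquad(b+\Gamma,1,1),\qquad(b+\Gamma,0,2).$$
At the second action, all three have bias $Rb+G^2\Gamma$ and variance zero. The instance has ratio Γ. Set $\kappa=R+1+G^2-G$.

Write $\hat J=4(R+1)^2J$. If the totals are $(R,1)$ and the first action has counts $(n_1,n_2,n_3)$, then
$$\hat J=\Gamma^2(n_2+n_3-G^2)^2+1+n_2.$$
The counts $(G^2,G,G^2-G)$, with one cheap annotation at the second action, are feasible and give $\hat J=G+1$.

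For totals other than $(0,0)$ and $(R,1)$, we have $|B_1-B_2|\to\infty$ as $b\to\infty$. Choose $b$ so that all these plans have $\hat J\ge G^2$. The empty plan has $\hat J=(R+1)^2$. With totals $(R,1)$ and one upgrade, the budget forces $n_3\le G^2-G+1$. A plan of width at most two omits a source at the first action:

- If $n_1=0$, then $\hat J\ge\Gamma^2G^4$.
- If $n_2=0$, then $\hat J\ge\Gamma^2(G-1)^2$.
- If $n_3=0$, then $\hat J\ge\min\{G^2/2,\ \Gamma^2G^4/4\}$.

In every case $\hat J/(G+1)\to\infty$ as $G\to\infty$. ∎

## E Computational Results

### E.1 Proof of Proposition 1

Use the setting of (10) with one source, all variances equal to 1, unit price, and budget $R+1$. Give the source biases $3$ and $3R$ at the two actions. The empty plan has $4J=1+1/R\le2$. The plan $(R,1)$ has $B_1=B_2$ and $4J=2/(R+1)$. The ratio of these values exceeds $R/2$.

Every annotated action has $B_i\ge3/2$. A single purchase therefore gives $4J>9/4$, so the greedy plan is empty. At the empty plan, the surrogate of [3, Proposition 2] is
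$$\tfrac12(B_1^2+B_2^2)+\tfrac14(W_1+W_2).$$
This is at most $1/2$ at the empty plan and exceeds $9/8$ at every other plan. Hence MM never moves. ∎

### E.2 Proof of Theorem 3

Let $\delta=\tau/16$, and let $\mathbf n$ be optimal.

*Step 1: short lists of mixtures.* If $(M+1)^K\le1+\Gamma$, list every count vector within the capacity of each pair. Otherwise, build lists for each pair by increasing total, starting from $\mathbf 0$ and stopping at the capacity. Extend each retained vector by one annotation in all $K$ ways. Group the results by

- the interval of length $\delta\nu_x/M$ that contains the bias sum, using one interval if $D_x=0$; and
- the geometric interval of ratio $1+\delta/M$ that contains $V_x$, treating zero separately.

Retain the cheapest vector in each group. At a fixed total, bias sums span a range of length at most $MD_x$, so there are $O(1+M^2\Gamma/\delta)$ intervals of the first kind. There are $\operatorname{poly}(I)/\delta$ of the second kind.

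By induction, every vector of total $m$ has a listed replacement with the same total and no greater cost, whose bias sum differs by at most $m\delta\nu_x/M$ and whose $V_x$ is larger by a factor of at most $(1+\delta/M)^m\le1+2\delta$. Replace each $\mathbf n_x$ in this way to obtain a feasible plan $\mathbf y$. Then
$$\Psi_x(\mathbf y_x)\le\omega_x\bigl[2\delta|h_x|\nu_x+2\delta V_x+2\delta^2\nu_x^2\bigr]\le\omega_x\bigl[\delta(V_x+h_x^2)+4\delta V_x\bigr].$$
By Lemma 1, $J(\mathbf y)\le(1+6\delta)J^\star$.

*Step 2: one scalar per context.* Fix $s$. Write $\pi_a=\pi_b(a|s)$, $X_a=\rho_{s,a}B_{s,a}$, and $\bar t=\sum_a\pi_aX_a$. If $J_s$ is the contribution of $s$ to (1), then
$$F_s(t):=\sum_a\bigl[d_0(s)\pi_a(X_a-t)^2+\alpha_{s,a}W_{s,a}\bigr]=J_s+d_0(s)(t-\bar t)^2.\tag{11}$$
For fixed $t$, this is a sum of nonnegative one-action terms.

Let $a_0$ maximize $\pi_a$, and put $g=\max_a\pi_a|X_a-X_{a_0}|$. Then $|\bar t-X_{a_0}|\le|\mathcal A|g$, and the identity in (2) gives $\operatorname{Var}_\pi(X)\ge g^2/|\mathcal A|$. With $G=\lceil|\mathcal A|/\delta\rceil$, one of the points
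$$t=X_{a_0}+ig/G,\qquad i\in\mathbb Z,\quad|i|\le|\mathcal A|G,$$
lies within $g/G$ of $\bar t$. At that point, $F_s(t)\le(1+\delta)J_s$.

The pair $(X_{a_0},g)$ is determined by at most two list entries. Enumerating these entries gives a set $\mathcal T_s$, of size polynomial in the list sizes and $1/\delta$, that contains such a point for every choice of listed mixtures.

*Step 3: the shared budget.* Build a layered directed graph that visits the contexts in order. On entering context $s$, a path chooses $t\in\mathcal T_s$. It then chooses a listed mixture for each action in turn. Nodes record $s$, $t$, the current action, and the number of annotations used in $s$, which may not exceed $M_s$. An arc that chooses a mixture has that mixture's price as its cost and its summand in (11) as its length. All other arcs have zero cost and length.

Every complete path defines a plan that meets the capacities, and $J$ of that plan is at most the path length. By Steps 1 and 2, some path has cost at most κ and length at most $(1+\delta)(1+6\delta)J^\star$.

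Let $H$ be the number of arcs on a complete path. Process the nodes in order. At each node, retain the cheapest partial path in every geometric length interval of ratio $1+\delta/H$, treating zero separately. Lengths have polynomial bit size, so polynomially many paths are retained. By induction over arcs, every complete path has a retained replacement with no greater cost and at most $e^\delta$ times its length. The shortest retained path within budget thus gives
$$J\le e^\delta(1+\delta)(1+6\delta)J^\star\le e^{\tau/2}J^\star\le(1+\tau)J^\star.$$

*Step 4: small width.* Run Steps 1–3 with tolerance $\tau/3$, and then apply Appendix B.2 with tolerance $\tau/3$. We have $(1+\tau/3)^2\le1+\tau$, and replacing τ by $\tau/3$ changes $L$ by $O(1)$.

Each exchange takes polynomial time. The basis has at most two indices and is found by enumeration. The cell count in B.2 applies to each of the at most $(R+1)^2$ classes in the proof of Lemma 3. It therefore suffices to list $\lfloor800j^62^L(R+1)^2\rfloor+1$ sets $E$, which exist by (4), and test all differences within each class against (6). After squaring, these tests are rational comparisons. Since $2^L=(1+\Gamma/\sqrt\tau)(1+1/\tau)$, the stated running time follows. ∎

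### E.3 Proof of Theorem 4

Exact Cover by 3-Sets asks whether $n$ of the given triples $E_k\subseteq\{0,\dots,3n-1\}$ partition that set. It is NP-complete [12]. Use (7) and Lemma 4 with
$$R=n+1,\qquad w_k=\sum_{i\in E_k}2^i,\qquad T=2^{3n}-1,\qquad\gamma=\lambda R.$$
Set all source variances and prices to 1, the budget to $R$, and the default bias to λ.

A nonempty plan has zero bias exactly when it uses source $0$ once together with $n$ triples whose weights sum to $T$. That sum consists of $3n$ powers of two, so by (P) this happens exactly when the triples form an exact cover. Such a plan has $J=1/R$. Every other plan has $J\ge\lambda^2$.

A λ-approximation must therefore return an exact cover whenever one exists. Since $C_0=0$, the same holds for the MSE. The instance has size polynomial in $n$, and its ratio satisfies $\Gamma\le\lambda R^32^{3n}=2^{O(n)}$, which gives the running-time claim. ∎
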